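# Stable Triangular Factorization of Recursively Low-Rank Compressed Matrices and Its Cost Exponent on Balanced Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen showed that an $n\times n$ positive definite matrix $A$ with recursively low-rank (HSS) structure has a nontriangular square root factor of the same structure, computable in $O(n)$ time. We give an algorithm that returns a lower triangular factor, with the same tree and the same rank $r$, for every positive semidefinite $A$. The nodes of a tree level are processed independently. For orthonormal bases, the backward error is $O(h\varepsilon)\|A\|$, where $h$ is the number of levels and $\varepsilon$ is the accuracy of the dense operations at one node. The bound does not involve the condition number; a numerically singular $A$ needs a diagonal shift of the same order. On a complete binary tree with leaves of size $2r$, the cost is $O(nr^{\tau-1})$ for every $\tau$ above the matrix multiplication exponent $\omega$. We prove that every exact algebraic algorithm returning a factor with this tree and rank, triangular or not, needs $\Omega(nr^{\omega-1})$ operations. The exponents also match for every arity and every leaf size of at least $2r$.

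**Key words.** Compressed matrix, HSS matrix, Cholesky factorization, backward stability, algebraic complexity

**AMS subject classifications.** 65F05, 65F30, 65G50, 68Q17

## 1. Introduction

Let $A$ be an $n\times n$ Hermitian positive semidefinite matrix. The subject of this paper is the computation of a square matrix $G$ with

$$A=GG^*. \tag{1.1}$$

When $A$ is a covariance matrix, such a factor turns white noise into samples with covariance $A$. If $A$ is stored in compressed form, one wants $G$ in the same form, so that a sample costs no more than a product with $A$.

Chen [5] solved this problem for positive definite, recursively low-rank compressed matrices. These are hierarchically semiseparable (HSS) matrices on trees of any arity. For a complete $s$-ary tree with leaf size $n_0$ and rank $r$, his cost bound is
$$O\big(n(n_0^2+n_0r+r^2+s^3r^3/n_0)\big).$$
His method solves a Riccati equation at each nonleaf node and makes it solvable by shifts computed from eigenvalues [5, Theorems 4.1 and 4.2, Section 5]. The factor is not triangular, and its accuracy is supported by experiments only.

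Several other factorizations are known. Xia, Chandrasekaran, Gu, and Li [19] compute a generalized Cholesky (ULV) factorization in $O(nr^2)$ operations. Its factor is a product of local unitary and triangular matrices and is not itself triangular. Xi and Xia [18] proved backward stability for HSS algorithms of ULV type. Ambikasaran, O'Neil, and Singh [2] give a product-form factor for bases that need not be nested. The robust methods of [9, 20] produce triangular HSS factors, at quadratic cost. Block elimination gives triangular HSS factors in linear time [10, 16], so triangularity at linear cost is not new in itself. Elimination, however, treats siblings one after another, and we know of no backward error bound for its linear-time versions that is free of the condition number.

Fast matrix multiplication has been applied to related formats; see Pernet, Signargout, and Villard [14]. For dense matrices, Bürgisser, Karpinski, and Lickteig [4] showed that several problems with nonunique output, including diagonalization by congruence, have the exponent $\omega$ of matrix multiplication. We know of no such lower bound for the compressed problem.

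We improve Chen's result as follows.

1. For every positive semidefinite $A$ and every tree, a lower triangular factor with the same tree and rank is computed by finitely many operations. On a tree with $h$ levels, this takes $O(h)$ rounds of independent dense computations (Theorem 5.1).

2. For orthonormal bases, the algorithm is backward stable, with error $O(h\varepsilon)\|A\|$ (Theorem 7.2). Here $\varepsilon$ is the unit roundoff times a polynomial in the local block size, and $h\varepsilon$ is assumed small. Numerically singular matrices are covered after a shift of the same order (Corollary 7.3).

3. On a complete $s$-ary tree with $n_0\ge r$, the cost is
$$O\big(n(n_0^{\tau-1}+s^{\tau-1}r^\tau/n_0)\big)\quad\text{for every }\tau>\omega \tag{1.2}$$
(Theorem 6.1). For real data, this cost and the error bound hold simultaneously.

4. If $n_0\ge2r$, then (1.2) with $\tau=\omega$ is a lower bound for every exact algebraic algorithm that solves (1.1) with the same tree and rank (Theorem 8.2). No conjecture is assumed.

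Thus for $s=2$ and $n_0=2r$, the complexity of Chen's problem is $nr^{\omega-1+o(1)}$. It is known that $\omega<2.372$ [1], and a recent preprint announces $\omega\le9/4$ [13]. Our proofs use neither bound.

The upward pass of the algorithm is the generalized Cholesky factorization of [19]. The new part is the downward pass, which converts that factor into the triangular one by a single LQ factorization per node. It propagates square roots rather than Schur complements, as square-root filters do [11], and this is the reason for its stability.

Section 2 fixes the structure. Sections 3 and 4 derive the two passes and show that they cannot break down. Sections 5 to 7 give the algorithm, its cost, and its error analysis. Section 8 proves the lower bounds, and Section 9 concludes. All norms are spectral norms.

## 2. Recursively low-rank compressed matrices

A *partitioning tree* is a rooted ordered tree in which each node $i$ carries a nonempty set $I_i$ of consecutive indices. The root $p$ carries $\{1,\dots,n\}$. A nonleaf node has at least two children, whose sets partition its own in increasing order. Every tree allowed in [5] has this form after the indices are renumbered, and triangularity refers to this numbering. We write $h$ for the number of levels, $Ch(i)$ for the children of $i$, and $l\prec i$ if $l$ is a proper descendant of $i$.

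**Definition 2.1.** *Let $r_i\le r$ be given for every node, with $r_p=0$. Put $m_i=|I_i|$ at a leaf and $m_i=\sum_{j\in Ch(i)}r_j$ elsewhere. Generators of rank $r$ are matrices $W_i,Z_i\in\mathbb C^{m_i\times r_i}$ and $D_i\in\mathbb C^{m_i\times m_i}$, where at a nonleaf node the diagonal blocks of $D_i$, of orders $r_j$, are zero. Set $\bar U_i=\bar V_i=I$ at the leaves, and define recursively*
$$U_i=\bar U_iW_i,\quad V_i=\bar V_iZ_i,\qquad \bar U_i=\operatorname{diag}(U_j)_{j\in Ch(i)},\quad \bar V_i=\operatorname{diag}(V_j)_{j\in Ch(i)}.$$
*The generators represent the matrix*
$$X=\sum_i\bar U_iD_i\bar V_i^*,$$
*where the rows of $\bar U_i$ and $\bar V_i$ are indexed by $I_i$ and extended by zeros as needed.*

This is [5, Definition 2.2] with the data of the children collected at their parent. Padding with zeros makes $r_i=r$ at every nonroot node. The definition gives
$$X_{ii}:=X(I_i,I_i)=\sum_{l\preceq i}\bar U_lD_l\bar V_l^*,\qquad X(I_i,I_i^c)=U_iT_i, \tag{2.1}$$
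where the entries of $T_i$ are polynomials in the generators.

As in [5], the Hermitian input $A$ is given with $Z_i=W_i$ and $D_i=D_i^*$. Its generators are *orthonormal* if $W_i^*W_i=I$ for all $i$.

For a family of $r_j\times r_j$ matrices $X_j$, write $\underline X_i=\operatorname{diag}(X_j)_{j\in Ch(i)}$, with $\underline X_i=0$ at a leaf.

**Lemma 2.2.** *For arbitrary generators and matrices $X_l,E_l$ of the appropriate sizes,*
$$\sum_{l\preceq i}\bar U_l\underline X_l\bar V_l^*=\sum_{l\prec i}\bar U_lW_lX_lZ_l^*\bar V_l^*, \tag{2.2}$$
$$\Big\|\sum_l\bar U_lE_l\bar V_l^*\Big\|\le h\max_l\|\bar U_lE_l\bar V_l^*\|. \tag{2.3}$$

*Proof.* Both sides of (2.2) equal $\sum_{l\prec i}U_lX_lV_l^*$. In (2.3), the terms of one level occupy disjoint diagonal blocks. ∎

Orthonormal generators are obtained by a standard postorder *normalization*. At node $i$, let $\mathcal B=\operatorname{diag}(B_j)_{j\in Ch(i)}$, with $\mathcal B=I$ at a leaf. Compute a thin QR factorization and a new coupling matrix,
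$$\mathcal BW_i=\tilde W_iB_i,\qquad \tilde D_i=\mathcal BD_i\mathcal B^*. \tag{2.4}$$
The number of columns of $\tilde W_i$ is the smaller dimension of $\mathcal BW_i$, so no rank decision is made. By induction $\tilde U_iB_i=U_i$. Hence the new generators represent the same matrix.

## 3. Computing the triangular factor

Let $A$ be positive semidefinite with orthonormal generators. We first reduce $A$ from the leaves to the root, and then triangularize the resulting factor from the root to the leaves.

**The upward pass.** Suppose that each child $j$ of $i$ has returned a Hermitian matrix $N_j$ of order $r_j$. Put
$$M_i=D_i+\underline N_i.$$
Complete $W_i$ to a unitary matrix $H_i=[W_i^\perp,W_i]$, with $H_p=I$. Compute a Cholesky factorization
$$H_i^*M_iH_i=CC^*,\qquad C=\begin{bmatrix}C_{11}&0\\C_{21}&C_{22}\end{bmatrix}, \tag{3.1}$$
where $C_{22}$ has order $r_i$. Section 4 shows that this is possible. Define
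$$F_i=H_i\begin{bmatrix}C_{11}\\C_{21}\end{bmatrix},\qquad N_i=C_{22}C_{22}^*. \tag{3.2}$$
Since $H_iC=[F_i,W_iC_{22}]$, we have
$$M_i=F_iF_i^*+W_iN_iW_i^*+E_i \tag{3.3}$$
with $E_i=0$. The residual is kept in the notation for use in Section 7.

**The downward pass.** At the root, $F_p$ is lower triangular. Set $K_p=F_p$ and $Y_p=I$, and let $Z_p$ and $R_p$ be empty. At any other node $i$, let $R_i$ be the diagonal block of the parent's matrix $K$ that belongs to $i$. The matrix $[F_i,W_iR_i]$ is square. Compute its LQ factorization
$$[F_i,\;W_iR_i]=K_i\,[Y_i,\;Z_i], \tag{3.4}$$
where $K_i$ is lower triangular with nonnegative diagonal, $[Y_i,Z_i]$ is unitary, and $Z_i$ has $r_i$ columns. Then
$$K_i=F_iY_i^*+W_iR_iZ_i^*+\Delta_i \tag{3.5}$$
with $\Delta_i=0$.

The output $L$ is the matrix with generators
$$W_i,\qquad Z_i,\qquad \Omega_i=K_i-\underline R_i. \tag{3.6}$$
Forming $\Omega_i$ only deletes diagonal blocks. Through Section 7, $Z_i$ and $\bar V_i$ refer to $L$.

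To assemble the local relations, define the block rows
$$S_i=[\bar U_lF_l]_{l\prec i},\qquad P_i=\big[[\bar V_lY_l]_{l\prec i},\ \bar V_i\big],\qquad S=[S_p,\ \bar U_pF_p].$$
The matrix $S_i$ has $\sum_{l\prec i}(m_l-r_l)=|I_i|-m_i$ columns, and $P_i$ is square.

**Lemma 3.1.** *If (3.3) holds at all $l\prec i$, with arbitrary residuals, then*
$$A_{ii}=S_iS_i^*+\bar U_iM_i\bar U_i^*+\sum_{l\prec i}\bar U_lE_l\bar U_l^*. \tag{3.7}$$
*If (3.5) holds at all $l\prec i$, with arbitrary residuals, then*
$$L_{ii}=[S_i,\ \bar U_iK_i]\,P_i^*+\sum_{l\prec i}\bar U_l\Delta_l\bar V_l^*. \tag{3.8}$$
*Neither identity requires orthonormality. If every $[Y_l,Z_l]$ is within $\varepsilon<1$ of a unitary matrix, then the singular values of $P_i$ lie in $[(1-\varepsilon)^h,(1+\varepsilon)^h]$.*

*Proof.* Insert $D_l=M_l-\underline N_l$ in (2.1) and apply (2.2). The result is
$$A_{ii}=\bar U_iM_i\bar U_i^*+\sum_{l\prec i}\bar U_l(M_l-W_lN_lW_l^*)\bar U_l^*,$$
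which is (3.7). In the same way,
$$L_{ii}=\bar U_iK_i\bar V_i^*+\sum_{l\prec i}\bar U_l(K_l-W_lR_lZ_l^*)\bar V_l^*,$$
which is (3.8).

At a leaf, $P_i=I$. At any other node, $P_i$ is a column permutation of the direct sum of the matrices $P_j\operatorname{diag}(I,[Y_j,Z_j])$, $j\in Ch(i)$. The last assertion follows by induction. ∎

## 4. The local Cholesky factorization

We must show that $M_i$ is positive semidefinite. For singular $A$, we need a convention on zero pivots. Call a lower triangular matrix *reduced* if every column whose diagonal entry is zero vanishes entirely.

If $C$ is reduced and partitioned as in (3.1), then
$$\text{for every }y\text{ there is a }v\text{ with }C_{11}^*v+C_{21}^*y=0. \tag{4.1}$$
Indeed, the equations with a zero diagonal coefficient read $0=0$, and the others can be solved by back substitution.

Fix $\tau>\omega$, so that matrices of order $m$ can be multiplied in $O(m^\tau)$ operations. Classical multiplication corresponds to $\tau=3$.

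**Lemma 4.1.** *For a positive semidefinite $M$ of order $m$, a reduced $C$ with nonnegative diagonal and $M=CC^*$ can be computed in $O(m^\tau)$ operations.*

*Proof.* The case $m=1$ is a square root. Otherwise split $M$ in halves and compute a reduced factor $C_{11}$ of $M_{11}$. Let $E$ be the diagonal zero-one matrix marking its zero columns. Then $C_{11}+E$ is invertible and $C_{11}=(C_{11}+E)(I-E)$.

Define $C_{21}$ by the triangular system $(C_{11}+E)C_{21}^*=M_{12}$. Semidefiniteness gives $\operatorname{range}M_{12}\subseteq\operatorname{range}C_{11}$. Hence $EC_{21}^*=0$ and $C_{11}C_{21}^*=M_{12}$. The first block column is therefore reduced, and (4.1) applies to it.

With $v$ from (4.1), the quadratic form of $M$ at $(v,y)$ equals $y^*(M_{22}-C_{21}C_{21}^*)y$. So $M_{22}-C_{21}C_{21}^*$ is semidefinite and can be factored recursively. A recursive triangular solve costs $O(m^\tau)$, and the total cost obeys $t(m)\le2t(\lceil m/2\rceil)+O(m^\tau)$. ∎

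**Theorem 4.2.** *If $A$ is positive semidefinite and reduced factors are used in (3.1), then every $M_i$ is positive semidefinite.*

*Proof.* Suppose that the pass has succeeded at all $l\prec i$, and let $w_i\in\mathbb C^{m_i}$ be arbitrary. We choose vectors $w_l$ for $l\prec i$ from the top down. Given $w_l$ and a child $j$ of $l$, let $y_j$ be the block of $w_l$ belonging to $j$. By (4.1) there is a vector $w_j=H_j\binom{v}{y_j}$ with
$$F_j^*w_j=0,\qquad W_j^*w_j=y_j.$$
Let $x$ be the concatenation of the vectors $w_k$ at the leaves $k\preceq i$. Induction from the leaves gives $\bar U_l^*x=w_l$ for all $l\preceq i$. Thus $S_i^*x=0$, and (3.7) yields $w_i^*M_iw_i=x^*A_{ii}x\ge0$. ∎

## 5. Formal algorithm

**Algorithm 1.** Triangular factorization $A=LL^*$.

1. If the generators are not orthonormal, normalize them by (2.4).
2. For each level from the bottom up, and independently for each node $i$ of the level:
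   - form $M_i=D_i+\underline N_i$ and the completion $H_i$;
   - compute the reduced Cholesky factor (3.1);
   - form $F_i$ and $N_i$ by (3.2).
3. Set $K_p=F_p$. For each further level from the top down, and independently for each node $i$ of the level:
   - read $R_i$ from the parent's matrix $K$;
   - compute the LQ factorization (3.4).
4. Return the generators (3.6).

**Theorem 5.1.** *Let $A$ be positive semidefinite, with generators of rank $r$ on any partitioning tree. Algorithm 1 returns generators of rank $r$, on the same tree, of a lower triangular $L$ with nonnegative diagonal and $A=LL^*$. If $A$ is definite, $L$ is its Cholesky factor. Orthonormal row bases of $A$ are reused unchanged. The algorithm takes at most $3h$ rounds, each consisting of a bounded number of dense operations at every node of one level.*

*Proof.* Theorem 4.2 shows that all steps can be carried out. The leaf blocks $K_i$ are lower triangular with nonnegative diagonal, and the other $\Omega_i$ are strictly block lower triangular. So $L$ has the stated shape.

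At the root, $M_p=F_pF_p^*$ and $K_p=F_p$. Lemma 3.1 gives $A=SS^*$ and $L=SP_p^*$ with $P_p$ unitary. Hence $LL^*=A$. The remaining assertions follow from the uniqueness of the Cholesky factor and the description of the algorithm. ∎

## 6. Cost analysis

Let $\mu_i=\max(|I_i|,r)$ at a leaf and $\mu_i=r\,|Ch(i)|$ elsewhere. As in [5], a tree is *balanced* if it is a full and complete $s$-ary tree with $n_0$ indices in every leaf.

**Theorem 6.1.** *For every $\tau>\omega$, Algorithm 1 can be run with $O(\sum_i\mu_i^\tau)$ arithmetic operations, square roots, and comparisons, and with $O(\sum_i\mu_i^2)$ stored matrix entries. On a balanced tree with $n_0\ge r$, its cost is (1.2).*

*Proof.* A node requires a bounded number of products, QR factorizations, and Cholesky factorizations of order at most $\mu_i$. Recursive Householder QR costs $O(\mu_i^\tau)$ and does not need full rank [6]. It also supplies $W_i^\perp$. Lemma 4.1 covers the Cholesky factorization. A balanced tree has $n/n_0$ leaves and at most $2n/(sn_0)$ other nodes, which gives (1.2). ∎

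With $\tau=3$ this is the order of Chen's cost, once the nonleaf nodes are counted in the same way. For fixed $s$ and $n_0=\Theta(r)$, fast multiplication lowers $O(nr^2)$ to $O(nr^{\tau-1})$.

## 7. Rounding error analysis

We use the standard floating point model with unit roundoff $u$, without underflow or overflow. Let $\mu=\max_i\mu_i$. The dense operations of order at most $\mu$ are said to have *accuracy $\varepsilon$* if the following conditions hold.

- **(K1)** A computed sum $X+Y$ has error at most $\varepsilon\|X+Y\|$. A computed product $XY$ has error at most $\varepsilon\|X\|\|Y\|$.
- **(K2)** QR factorization of $X$ returns a square $\hat Q$ and an upper trapezoidal $R$ with nonnegative diagonal. For some unitary $Q$, they satisfy $\|\hat Q-Q\|\le\varepsilon$ and $\|X-QR\|\le\varepsilon\|X\|$.
- **(K3)** If $M$ is Hermitian and $\lambda_{\min}(M)>\varepsilon\|M\|$, Cholesky factorization completes and $\|M-CC^*\|\le\varepsilon\|M\|$.

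A computed product that should be Hermitian is averaged with its adjoint.

**Lemma 7.1.** *Classical dense operations have accuracy $\varepsilon=O(\mu^{O(1)}u)$ whenever this quantity is sufficiently small. For real data and every $\tau>\omega$, the same holds for suitable operations of cost $O(m^\tau)$ in order $m$, with constants depending on $\tau$.*

*Proof.* For the classical operations, (K1) and (K2) are in [8, Chapters 3 and 19]. For the fast ones, they are the normwise stability theorems for multiplication in [7] and for recursive QR in [6].

For (K3), run the recursion of Lemma 4.1 in place on the lower triangle, with recursive triangular solves. It consists of $O(m^2)$ steps of three kinds: subtracting a product of two blocks of finished entries from unfinished entries, dividing an entry by a pivot, and taking a square root. The entries modified in a step have not yet influenced any other entry. The rounding error of the step is therefore equivalent to a Hermitian change of $M$.

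While the accumulated change is at most $\varepsilon\|M\|$, the array is an exact intermediate state for a positive definite matrix of norm at most $2\|M\|$. Its pivots are positive, its finished entries are bounded by $(2\|M\|)^{1/2}$, and its unfinished entries by $2\|M\|$. By the stability of multiplication, the next step contributes a change of norm $O(m^{O(1)}u)\|M\|$. Taking $\varepsilon\|M\|$ at least as large as the sum of these bounds over all steps closes the induction. ∎

In the rest of this section, all symbols denote computed quantities, and the constants in $O(\cdot)$ are absolute. The matrices $A$, $L$, $\bar U_i$, $\bar V_i$, $S_i$, and $P_i$ are defined by exact evaluation from the stored local matrices.

**Theorem 7.2.** *There are absolute constants $c_0,c>0$ with the following property. Suppose that the dense operations have accuracy $\varepsilon$, that $h\varepsilon\le c_0$, and that*
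$$\|W_i^*W_i-I\|\le\varepsilon\ \text{ for all }i,\qquad \lambda_{\min}(A)>c\,h\varepsilon\|A\|.$$
*Then steps 2 to 4 of Algorithm 1 complete, $L$ is exactly lower triangular, and*
$$\|A-LL^*\|=O(h\varepsilon)\|A\|.$$
*Moreover, $\|\Omega_i\|=O(\|A\|^{1/2})$ and $\|Z_i^*Z_i-I\|=O(\varepsilon)$ for all $i$.*

*Proof.* Put $\alpha=\|A\|$ and $\lambda=\lambda_{\min}(A)$. For small $c_0$, every $\bar U_i$ has full column rank, with singular values in $[0.9,1.1]$.

*One upward step.* The matrix $M_i$ is formed without error, because $\underline N_i$ fills zero blocks of $D_i$. Take $W_i^\perp$ from the trailing columns of the computed unitary factor of $W_i$. By (K2), $H_i^*H_i=I+O(\varepsilon)$. As $H_i$ is square, also $H_iH_i^*=I+O(\varepsilon)$.

The matrix passed to the Cholesky routine is $H_i^*M_iH_i+O(\varepsilon)\|M_i\|$. If $\lambda_{\min}(M_i)/\|M_i\|$ exceeds a sufficiently large multiple of $\varepsilon$, then (K3) applies and gives
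$$(H_iC)(H_iC)^*=M_i+O(\varepsilon)\|M_i\|,\qquad \|C\|^2=O(\|M_i\|).$$
Forming (3.2) adds errors of the same order to (3.3). Thus there is an absolute $c_1$ such that, whenever $\lambda_{\min}(M_i)>c_1\varepsilon\|M_i\|$, the step completes with
$$\|E_i\|\le c_1\varepsilon\|M_i\|,\qquad \|F_i\|^2=O(\|M_i\|). \tag{7.1}$$

*The upward pass.* Take $c=6c_1$. We show by induction that each step completes with (7.1) and $\|M_i\|\le2\alpha$. Assume this for all $l\prec i$. By (2.3), the residual sum in (3.7) has norm at most $3c_1h\varepsilon\alpha\le\lambda/2$. Hence the eigenvalues of
$$S_iS_i^*+\bar U_iM_i\bar U_i^*$$
lie in $[\lambda/2,3\alpha/2]$.

The null space of $S_i^*$ has dimension at least $m_i$. For $x$ in this space and $y=\bar U_i^*x$,
$$y^*M_iy\ge\tfrac\lambda2\|x\|^2\ge\tfrac\lambda3\|y\|^2.$$
The first inequality shows that $x\mapsto y$ is injective, so it maps the null space onto $\mathbb C^{m_i}$. Therefore $\lambda_{\min}(M_i)\ge\lambda/3$. Also $\|\bar U_iM_i\bar U_i^*\|\le3\alpha/2$, which gives $\|M_i\|\le2\alpha$. Since $\lambda/3>2c_1\varepsilon\alpha$, the step at $i$ completes with (7.1).

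At the root, (3.3) and (3.7) now yield
$$\|A-SS^*\|=O(h\varepsilon)\alpha,\qquad \|S\|=O(\sqrt\alpha). \tag{7.2}$$

*The downward pass.* This pass cannot break down. Let $\kappa=\max_i\|K_i\|$, so that $\|R_i\|\le\kappa$. By (K1) and (K2), each $[Y_i,Z_i]$ is within $\varepsilon$ of a unitary matrix, and (3.5) holds with
$$\|\Delta_i\|=O(\varepsilon)(\sqrt\alpha+\kappa).$$
By Lemma 3.1, the singular values of $P_i$ are $1+O(h\varepsilon)$. By (2.3), the residual sum in (3.8) has norm at most
$$\delta=O(h\varepsilon)(\sqrt\alpha+\kappa).$$

It remains to bound $\kappa$ independently of $h$. At the root, (3.8) gives $\|L-SP_p^*\|\le\delta$, so $\|L\|\le O(\sqrt\alpha)+\delta$. At an arbitrary node it gives
$$0.9\,\|K_i\|\le\|\bar U_iK_i\|\le\|P_i^{-1}\|\,(\|L\|+\delta).$$
Thus $\kappa\le O(\sqrt\alpha)+O(h\varepsilon)\kappa$. For small $c_0$, this implies $\kappa=O(\sqrt\alpha)$ and $\delta=O(h\varepsilon)\sqrt\alpha$. Together with (7.2), we obtain
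$$LL^*=SP_p^*P_pS^*+O(h\varepsilon)\alpha=A+O(h\varepsilon)\alpha.$$
Finally, $\|\Omega_i\|\le2\kappa$, and triangularity follows from the zero pattern of the $K_i$. ∎

The hypotheses on $\lambda_{\min}(A)$ and on the bases can be relaxed.

**Corollary 7.3.** *Let $A$ be positive semidefinite, let $a>0$ be given, and let $h\varepsilon$ be sufficiently small.*

*(a) Suppose that $\|W_i^*W_i-I\|\le\varepsilon$ and $\|A\|\le a$. After a suitable shift $\sigma=O(h\varepsilon a)$ is added to the diagonal, steps 2 to 4 complete and $\|A-LL^*\|=O(h\varepsilon a)$.*

*(b) Suppose only that $\|W_i\|\le1$ and $\|D_i\|\le a$. After normalization in floating point and a suitable shift $\sigma=O(h^2\varepsilon a)$, steps 2 to 4 complete and $\|A-LL^*\|=O(h^2\varepsilon a)$.*

*Proof.* For (a), take $\sigma=(3c+2)h\varepsilon a$, which we may assume to be at most $a$. Adding $\sigma I$ to the leaf blocks commits an error of norm at most $2\varepsilon a$. The shifted matrix has norm less than $3a$ and smallest eigenvalue at least $3ch\varepsilon a$. Theorem 7.2 applies.

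For (b), (K1) and (K2) give $\tilde W_iB_i=\mathcal BW_i+O(\varepsilon)\|\mathcal B\|$ in (2.4). Induction yields
$$\|B_i\|\le(1+O(\varepsilon))^h=O(1),\qquad \|\tilde U_iB_i-U_i\|=O(h\varepsilon).$$
The computed $\tilde D_i$, with its diagonal blocks kept zero at nonleaf nodes, has error $O(\varepsilon a)$. Summing by levels as in (2.3) shows that the new generators represent $A+O(h^2\varepsilon a)$, and that $\|A\|\le ha$. They satisfy $\|\tilde W_i^*\tilde W_i-I\|\le3\varepsilon$. Now argue as in (a), with $3\varepsilon$ in place of $\varepsilon$ and a sufficiently large multiple of $h^2\varepsilon a$ as the shift. ∎

## 8. Lower bounds

We now show that the exponent in (1.2) cannot be lowered by choosing a different factor. For a fixed tree and rank, an *algebraic algorithm* is a finite computation tree over the reals. It may use the four arithmetic operations, square roots, arbitrary real constants, and sign tests. Complex numbers are stored as pairs.

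The proof uses Strassen's truncation of Taylor series [17]; compare also [4]. The difficulty is that the algorithm chooses $G$, may couple blocks that are uncoupled in $A$, and returns most of $G$ only implicitly.

The *border rank* of a bilinear map is the least $\rho$ such that the map is a limit of maps of tensor rank at most $\rho$, over $\mathbb C$. We use the following case of Schönhage's asymptotic sum inequality [15]; see [3, Chapters 15 and 20]:
$$\text{the direct sum of }g\text{ products of }t\times t\text{ matrices has border rank at least }g\,t^\omega. \tag{8.1}$$
The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$.

The next lemma finds such a direct sum in any large linear family of Gram matrices. Its proof is an elementary form of the familiar degeneration of a subspace to a Borel-fixed one [12, Chapter 2].

**Lemma 8.1.** *Let $\mathcal Y$ be a subspace of $(\mathbb R^{q\times6q})^m$ of dimension at least $mq^2/4$. Suppose that all entries of $Y_kY_k^T$, $k=1,\dots,m$, regarded as quadratic forms on $\mathcal Y$, lie in the span of $\nu$ products of linear forms. Then $\nu\ge c_2mq^\omega$ for an absolute constant $c_2>0$.*

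*Proof.* By polarization, the bilinear map
$$\beta(Y,Y')=\big(Y_kY_k'^T+Y_k'Y_k^T\big)_{k=1}^m$$
has rank at most $2\nu$ on $\mathcal Y\times\mathcal Y$. Let $\mathcal Z$ be the set of subspaces of dimension $\dim\mathcal Y$ on which $\beta$ has border rank at most $2\nu$. This set is closed, since convergent subspaces have convergent bases. It is invariant under invertible row operations within each $Y_k$, which transform the outputs by congruence.

We first separate the rows. Number the $mq$ rows consecutively, multiply row $a$ by $\theta^a$, and let $\theta\to0$. An echelon basis of $\mathcal Y$, suitably rescaled, converges to a basis whose members each occupy one row. Hence $\mathcal Z$ contains a direct sum $\bigoplus_{k,a}\mathcal E_{ka}$, where $\mathcal E_{ka}\subseteq\mathbb R^{6q}$ is the space allowed in row $a$ of block $k$.

Among these members of $\mathcal Z$, choose one that maximizes $\sum(\dim\mathcal E_{ka})^2$. Add $\theta$ times row $b$ to row $a$ in block $k$, and let $\theta\to\infty$. In the limit, the pair $(\mathcal E_{ka},\mathcal E_{kb})$ is replaced by
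$$(\mathcal E_{ka}+\mathcal E_{kb},\ \mathcal E_{ka}\cap\mathcal E_{kb}).$$
This increases the sum of squares unless the two spaces are nested. After permuting rows, we therefore have $\mathcal E_{k1}\supseteq\dots\supseteq\mathcal E_{kq}$ for each $k$.

Suppose that $q\ge104$, and put $t=\lfloor q/104\rfloor\ge q/208$. Call block $k$ good if $\dim\mathcal E_{k,2t}\ge t$. Any other block contributes at most $2t\cdot6q+qt\le q^2/8$ to the dimension. A good block contributes at most $6q^2$. So at least $m/48$ blocks are good.

In each good block, fix a $t$-dimensional subspace of $\mathcal E_{k,2t}$ with an orthonormal basis. Let rows $1,\dots,t$ of $Y_k$ and rows $t+1,\dots,2t$ of $Y_k'$ range over this subspace, and set everything else to zero. The corresponding off-diagonal block of $\beta$ is a general product of two $t\times t$ matrices. Different blocks use different variables. By (8.1),
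$$2\nu\ge(m/48)(q/208)^\omega.$$

If $q<104$, at least $m/24$ blocks are nonzero. Each supplies an independent scalar product, so $2\nu\ge m/24$. Since $\omega\le3$, the lemma follows in both cases. ∎

**Theorem 8.2.** *Fix a balanced tree with arity $s\ge2$, at least two levels, and leaf size $n_0\ge2r\ge2$. Consider an algebraic algorithm that, for every real positive definite $A$ given by orthonormal generators of rank $r$, returns generators of rank $r$ on this tree of a real or complex $G$ with $A=GG^*$. On some input, it performs at least*
$$c_3\,n\big(n_0^{\omega-1}+s^{\omega-1}r^\omega/n_0\big)$$
*multiplications, divisions, and square roots, where $c_3>0$ is an absolute constant.*

*Proof.* Let $\nu$ be the largest number of these operations on any input. In this proof $U_i$, $V_i$, $T_i$, and $\Omega_i$ refer to the output $G$.

*Taylor expansion.* We use families of inputs in which both $A$ and its generators depend affinely on a parameter $X$ in an open subset of a real vector space. Follow the computation, shrinking this set to a smaller ball when necessary. An analytic function on a ball either vanishes identically or has a fixed nonzero sign on a smaller ball. Applying this to every test and radicand, we reach a ball on which the path is fixed and all computed values are analytic. Move the origin to its center, and write $f^{(d)}$ for the homogeneous Taylor term of degree $d$ of $f$.

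Modulo the quadratic terms of its operands, the quadratic term of a product, quotient, or square root is a single product of linear forms. Hence there is a space $\mathcal S$, spanned by at most $\nu$ such products, that contains the quadratic term of every computed value. We say that a complex matrix lies in $\mathcal S$ if the real and imaginary parts of its entries do.

Suppose that we have a subspace $\mathcal X$ of the parameter space and constant matrices $J_1,\dots,J_m\in\mathbb C^{n\times q}$. Put $\Gamma_k=J_k^*G$, and suppose that the following hold after restriction to $\mathcal X$.

1. The linear map $X\mapsto(J_k^*A^{(1)}J_k)_k$ has rank at least $mq^2/4$.
2. Each $\Gamma_k^{(2)}\Gamma_k^{(0)*}$ lies in $\mathcal S$.
3. The rows of $\Gamma_k^{(1)}$ lie in a complex space of dimension at most $3q$ that does not depend on $X$.

We claim that then
$$\nu\ge c_2mq^\omega. \tag{8.2}$$
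Since $\Gamma_k\Gamma_k^*=J_k^*AJ_k$ is affine in $X$,
$$J_k^*A^{(1)}J_k=\Gamma_k^{(1)}\Gamma_k^{(0)*}+\Gamma_k^{(0)}\Gamma_k^{(1)*},$$
$$\Gamma_k^{(1)}\Gamma_k^{(1)*}=-\Gamma_k^{(2)}\Gamma_k^{(0)*}-\Gamma_k^{(0)}\Gamma_k^{(2)*}.$$
Express the rows of $\Gamma_k^{(1)}$ in an orthonormal basis of the space in condition 3. Let $Y_k\in\mathbb R^{q\times6q}$ hold the real and imaginary parts of the coordinates, padded with zeros. By the second identity and condition 2, the matrix $Y_kY_k^T=\operatorname{Re}(\Gamma_k^{(1)}\Gamma_k^{(1)*})$ lies in $\mathcal S$. By the first identity and condition 1, the linear map $X\mapsto(Y_k)_k$ has rank at least $mq^2/4$. Restrict it to a complement of its kernel and apply Lemma 8.1. This proves (8.2).

One further fact will be used twice. If a complex matrix $J$ has $q$ independent columns, then $X\mapsto J^*XJ$ has rank at least $q(q+1)/2$ on real symmetric matrices. Indeed, it is injective on the matrices supported on the indices of $q$ independent rows of $J$.

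*The leaves.* Let every nonroot input basis $W_i$ consist of the first $r$ columns of an identity matrix. Let all couplings be zero, and let the $m=n/n_0$ leaf blocks be arbitrary real positive definite matrices. Take $\mathcal X$ to be the whole parameter space and $q=n_0-r$.

For each leaf $k$, choose $J_k$ supported on $I_k$, with $q$ independent columns and $J_k^*U_k^{(0)}=0$. Condition 1 follows from the fact above. By (2.1), up to the order of columns,
$$\Gamma_k=[\,J_k^*G_{kk},\ \ J_k^*U_kT_k\,]. \tag{8.3}$$
The second block has constant term zero and linear term $J_k^*U_k^{(1)}T_k^{(0)}$. Consequently,
$$\Gamma_k^{(2)}\Gamma_k^{(0)*}=J_k^*G_{kk}^{(2)}G_{kk}^{(0)*}J_k.$$
This lies in $\mathcal S$, because the leaf block $G_{kk}$ is an output. The rows of $\Gamma_k^{(1)}$ lie in a fixed space of dimension at most $n_0+r\le3q$. So (8.2) gives
$$\nu\ge c_2\,(n/n_0)(n_0/2)^\omega. \tag{8.4}$$
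If $sr<96n_0$, then $s^{\omega-1}r^\omega\le96^3n_0^\omega$, and (8.4) proves the theorem.

*The parents of the leaves.* Assume that $sr\ge96n_0$. Keep the same input bases, and call the first $r$ indices of each leaf marked. Each of the $m=n/(sn_0)$ parents of leaves has $sr$ marked indices. Put an arbitrary real positive definite matrix on each of these sets, and let $A$ agree with the identity elsewhere. Its generators are affine in these matrices.

Put $q=(s-1)r$, so that $sr\le2q$ and $n_0\le q/48$. For each such parent $i$, choose $J_i$ supported on its marked indices, with $q$ independent columns and $J_i^*U_i^{(0)}=0$.

Let $\mathcal X$ be the subspace on which, for every leaf $k$, the matrices $U_k^{(1)}$ and $V_k^{(1)}$ and the marked rows of $G_{kk}^{(1)}$ vanish. Its codimension is at most $6n_0r\cdot sm\le mq^2/4$. The map in condition 1 has rank at least $mq^2/2$ before restriction, so condition 1 holds on $\mathcal X$.

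For distinct children $k,l$ of $i$, we have $G_{kl}=U_k\Omega_{kl}V_l^*$, where $\Omega_{kl}$ is a block of $\Omega_i$ and all three factors are outputs. On $\mathcal X$,
$$G_{kl}^{(1)}=U_k^{(0)}\Omega_{kl}^{(1)}V_l^{(0)*},$$
$$G_{kl}^{(2)}=U_k^{(2)}\Omega_{kl}^{(0)}V_l^{(0)*}+U_k^{(0)}\Omega_{kl}^{(2)}V_l^{(0)*}+U_k^{(0)}\Omega_{kl}^{(0)}V_l^{(2)*}.$$
Thus $G_{ii}^{(2)}$ lies in $\mathcal S$. The marked rows of $G_{ii}^{(1)}$ lie in the row space of $\operatorname{diag}(V_l^{(0)*})_{l\in Ch(i)}$, which has dimension at most $sr$. Now use (8.3) with $i$ in place of $k$. Condition 2 follows as before, and condition 3 holds because $sr+r\le3q$. Therefore
$$\nu\ge c_2\,\frac{n}{sn_0}\Big(\frac{sr}{2}\Big)^\omega.$$
Averaging this bound with (8.4) completes the proof. ∎

The rank in Theorem 5.1 cannot be reduced either.

**Proposition 8.3.** *On any tree with more than $r$ leaves, each of size at least $r$, there is a positive definite $A$ with generators of rank $r$ such that no square $G$ with $A=GG^*$ has generators of smaller rank.*

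*Proof.* For each leaf $k$, let $U_k$ be the first $r$ columns of the identity. Stack these matrices into $U$, and put $A=I+UU^*$.

Suppose that $G$ has generators of rank less than $r$. By (2.1), the left null space of $G(I_k,I_k^c)$ has dimension greater than $|I_k|-r$. It therefore contains a vector $x_k$ with $U_k^*x_k\ne0$. Extend $x_k$ by zeros. Then $G^*x_k$ is supported on $I_k$, so for distinct leaves $k,l$,
$$(U_k^*x_k)^*(U_l^*x_l)=x_k^*Ax_l=(G^*x_k)^*(G^*x_l)=0.$$
This gives more than $r$ nonzero orthogonal vectors in $\mathbb C^r$, which is impossible. ∎

## 9. Concluding remarks

A compressed positive semidefinite matrix has a triangular factor with the same tree and rank, and two level-parallel passes compute it from orthonormal generators. For fixed local block size on a balanced tree, the backward error grows at most like $\log n$. When the leaves have size at least $2r$, no other choice of factor in the same format gives a smaller cost exponent.

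The results have limits. The rounding error bounds are normwise, and we have reported no numerical experiments. The lower bound does not cover approximate factorization, factors of larger rank, or leaves smaller than $2r$. The problem raised at the end of [5], of preserving definiteness while a kernel matrix is compressed, is separate and is not addressed here.
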